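# Two-Sensor Distributed Hypothesis Testing with Sublinear Energy and Unlimited Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouette and Wigger found the Stein-exponent of a test in which two sensors, each with $n$ observations, use a multiple-access channel (MAC) $n$ times under cost budgets $\Gamma=o(n)$. We determine how much this exponent can be improved by using any number $N$ of channel uses at the same cost. We assume a strictly positive distribution under the alternative hypothesis.

For discrete memoryless MACs with one zero-cost symbol per sensor, their exponent remains optimal when $\Gamma\ln(1+N/\Gamma)/n\to0$. When this ratio tends to infinity, we achieve a new single-letter exponent, which splits their four channel classes into twelve. A matching lower bound on the type-II error probability holds for every $N$. In one exceptional case it requires $\Gamma\ln\ln\Gamma=o(n)$, and its proof there uses the spread lemma from the theory of sunflowers.

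For generalized Gaussian noise under a $p$-th moment constraint, communication is useless for every $N$ if $p\le2$. If $p>2$, the exponent is the local one when $N^{1-2/p}\Gamma^{2/p}/n\to0$ and the centralized one when this ratio tends to infinity.

## I. Introduction

A sensor that must run for years on one battery is short of energy, but not necessarily of time or bandwidth. It can stay silent for free, and it can choose when to spend the few pulses it can afford. This paper asks how much that freedom is worth in distributed detection.

Two sensors and a decision center each observe $n$ samples, whose joint distribution depends on a binary hypothesis. The sensors transmit to the decision center, which guesses the hypothesis. The Stein-exponent is the best exponential decay rate in $n$ of the type-II error probability when the type-I error probability is kept below a threshold.

For noiseless links of positive rate, the problem goes back to Ahlswede and Csiszár [2] and Han [3]. For links of zero rate, Han proposed that each terminal only test whether its own observation is typical. Shalaby and Papamarcou [4] proved this optimal when the alternative distribution is strictly positive. Noisy channels were studied in [5], [6].

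The closest works impose cost budgets that are sublinear in $n$. Bounhar, Sarkiss, and Wigger [7] treated one sensor, and Bouette and Wigger [1] treated two sensors sharing a MAC. According to [1], a discrete memoryless MAC (DMMAC) is worth zero, one, or two noiseless zero-rate links, depending on its connectivity. A generalized Gaussian MAC under the matching moment constraint is worth nothing.

Both works allow at most $n$ channel uses. A sensor with a finite input alphabet then has only $e^{o(n)}$ admissible input sequences, so that [4] applies. With more channel uses this count fails. Indeed, Verdú [8] showed that the position of a single pulse can carry unboundedly many bits if the pulse can produce an output that silence cannot. On a MAC there are further possibilities, because pulses from different sensors can coincide, cancel, or confirm one another.

We allow an arbitrary number $N$ of channel uses and keep the budgets $\Gamma_1,\Gamma_2$ sublinear in $n$. For a strictly positive alternative we prove the following.

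- For DMMACs, the exponent of [1] stays optimal if $\Gamma_\ell\ln(1+N/\Gamma_\ell)/n\to0$ for both sensors. If both ratios tend to infinity, a new exponent is achievable. Depending on the channel, a sensor can then deliver its whole observation, only the Gács–Körner common part [9] of the two observations, only a typicality check, or nothing.
- No value of $N$ improves on the new exponent. This holds for all sublinear budgets, except in one case where we need $\Gamma_\ell\ln\ln\Gamma_\ell=o(n)$.
- For generalized Gaussian MACs, the negative result of [1] holds for all $N$ if $p\le2$. For $p>2$ we find the scale of $N$ at which it breaks down.

Our schemes combine the typicality certificates of [1], [7], pulse-position signalling [8], and coordination through a common part [10]. The main work is in the converse, where the number of input sequences can no longer be bounded. We instead use the noise in the idle slots to produce many other observations that would explain the same output.

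Section II introduces notation, Section III the model, and Section IV the results. Sections V–VII contain the proofs, and Section VIII concludes.

## II. Notation

Logarithms are natural, $h_{\mathrm b}$ is the binary entropy function, and $[N]=\{1,\dots,N\}$. Bold letters denote source sequences of length $n$, and $\mathbf U=(\mathbf U_1,\mathbf U_2)$. Functions of one letter are applied to sequences componentwise. We write $P^n$ for a product distribution and $d(\mathbf u,\mathcal A)$ for the Hamming distance from $\mathbf u$ to a set $\mathcal A$. A sequence is $\mu$-typical for a distribution if its type differs from that distribution by at most $\mu$ in each entry. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

If an event has probability $a$ under $P_1$ and $b$ under $P_2$, data processing gives

$$D(P_1\|P_2)\ge a\ln(1/b)-\ln2. \tag{1}$$

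## III. General Model

The sequences $(\mathbf U_1,\mathbf U_2,\mathbf V)$ have finite alphabets. They are i.i.d. according to $P$ under $H=0$ and according to $Q$ under $H=1$. Throughout, as in [4], [7], we assume

$$Q(u_1,u_2,v)>0\quad\text{for all }(u_1,u_2,v).$$

This is stronger than the assumption $P\ll Q$ stated in [1]. The distribution $P$ is arbitrary.

Sensor $\ell\in\{1,2\}$ sends $X_\ell^N=f_\ell(\mathbf U_\ell)$ over $N=N(n)\to\infty$ uses, or *slots*, of a memoryless MAC $W(y|x_1,x_2)$. Its cost function $c_\ell\ge0$ vanishes only at the symbol $0$. A nonzero symbol is called a *pulse*. Every input sequence must satisfy

$$\sum_{s=1}^N c_\ell(x_{\ell,s})\le\Gamma_\ell,\qquad\text{where}\quad \Gamma_\ell=\Gamma_\ell(n)\to\infty,\quad \Gamma_\ell=o(n). \tag{2}$$

The decision center guesses $\hat H=g(Y^N,\mathbf V)$. Its error probabilities are $\alpha_n=\mathbb P[\hat H=1|H=0]$ and $\beta_n=\mathbb P[\hat H=0|H=1]$. The choice $N=n$ gives the setup of [1].

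**Definition 1.** Fix $\epsilon\in[0,1)$. The Stein-exponent $\theta^*$ is the supremum of $\liminf_n-\frac1n\ln\beta_n$ over all sequences $(f_1,f_2,g)$ that satisfy (2) and $\limsup_n\alpha_n\le\epsilon$.

All our results hold for every $\epsilon\in[0,1)$.

Consider the bipartite graph on $\mathcal U_1\sqcup\mathcal U_2$ in which $u_1$ and $u_2$ are adjacent when $P_{U_1U_2}(u_1,u_2)>0$. Let $K_\ell$ be the connected component that contains $U_\ell$. Under $H=0$ we have $K_1=K_2=:K$, the *common part* [9]. Under $H=1$, the variables $K_1$ and $K_2$ may differ.

We use the following known form of the Gács–Körner theorem (see [9], [15]). A short proof is included in Appendix A.

**Proposition 1.** *Under $H=0$, let $Z$ be a function of $\mathbf U$ with $H(Z|\mathbf U_1)+H(Z|\mathbf U_2)=o(n)$. Then $H(Z|\mathbf K)=o(n)$.*

## IV. Results

Let $\mathcal J\subseteq\{1,2\}$. Let $T_\ell=\tau_\ell(U_\ell)$, where $\tau_\ell$ is constant for $\ell\notin\mathcal J$. Define

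$$E(T_1,T_2,\mathcal J)=\min\Big\{D(\tilde P\|Q):\ \tilde P_{T_1T_2V}=P_{T_1T_2V},\ \ \tilde P_{U_\ell}=P_{U_\ell}\text{ for }\ell\in\mathcal J\Big\}, \tag{3}$$

where $\tilde P$ ranges over distributions of $(U_1,U_2,V)$.

We say that $(\mathbf u_1,\mathbf u_2)$ *explains* $y^N$ if the inputs $f_1(\mathbf u_1),f_2(\mathbf u_2)$ produce $y^N$ with positive probability. Our first theorem bounds the exponent whenever the output has a large product set of explanations.

**Theorem 1.** *Consider a DMMAC, any $N$, and encoders satisfying (2). Suppose that under $H=0$ there are random sets $\mathcal A_\ell\subseteq\mathcal U_\ell^n$ such that $(\mathcal A_1,\mathcal A_2,Y^N)-\mathbf U-\mathbf V$ is a Markov chain, $\mathcal A_\ell=\mathcal U_\ell^n$ for $\ell\notin\mathcal J$, and:*

*(a) w.h.p., every pair in $\mathcal A_1\times\mathcal A_2$ explains $Y^N$;*

*(b) for some $r_n=o(n)$, w.h.p., $P^n_{U_\ell|T_\ell}(\mathcal A_\ell|\mathbf T_\ell)\ge e^{-r_n}$ for $\ell=1,2$;*

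*(c) $I(\mathcal A_\ell;\mathbf U|\mathbf T_\ell)=o(n)$ for $\ell=1,2$.*

*Then all decision rules with $\limsup_n\alpha_n<1$ satisfy*

$$\limsup_{n\to\infty}-\tfrac1n\ln\beta_n\le E(T_1,T_2,\mathcal J).$$

*Proof:* See Section V.

**Remark 1.** If $\mathbf U_\ell\in\mathcal A_\ell$ almost surely, then (c) implies (b). Indeed, the conditional law of $\mathbf U_\ell$ given $(\mathcal A_\ell,\mathbf T_\ell)$ is then supported on $\mathcal A_\ell$, so

$$\mathbb E\big[-\ln P^n_{U_\ell|T_\ell}(\mathcal A_\ell|\mathbf T_\ell)\big]\le I(\mathcal A_\ell;\mathbf U_\ell|\mathbf T_\ell)=o(n),$$

and Markov's inequality applies.

### A. Generalized Gaussian channels

Let $Y_s=h_1x_{1,s}+h_2x_{2,s}+Z_s$ with $h_1,h_2\ne0$. The noise is i.i.d. with density proportional to $\exp(-|z|^p/(2\sigma^p))$, where $p>0$, and the costs are $c_\ell(x)=|x|^p$. Put

$$\nu_\ell=N^{1-2/p}\,\Gamma_\ell^{2/p}/n.$$

**Theorem 2.** *If $p\le2$, let $N$ be arbitrary and $\mathcal L=\emptyset$. If $p>2$, assume that each $\nu_\ell$ tends to $0$ or to $\infty$, and let $\mathcal L=\{\ell:\nu_\ell\to\infty\}$. Then, with $U_{\mathcal L}=(U_\ell)_{\ell\in\mathcal L}$,*

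$$\theta^*=D(P_{U_{\mathcal L}V}\|Q_{U_{\mathcal L}V}).$$

*Proof:* See Section VI.

For $N=n$ we always have $\mathcal L=\emptyset$, which gives the exponent $D(P_V\|Q_V)$ of [1, Theorem 2].

### B. Discrete memoryless channels

The alphabets are now finite, and each input alphabet has at least two symbols. Let $\mathcal Y(x_1,x_2)$ be the support of $W(\cdot|x_1,x_2)$. We call Sensor 1

- *visible* if $\mathcal Y(x_1,0)\not\subseteq\mathcal Y(0,0)$ for some $x_1$;
- *verifiable* if $\mathcal Y(x_1,x_2)\not\subseteq\mathcal Y(0,x_2)$ for some $x_1,x_2$;
- *active* if $\mathcal Y(x_1,x_2)\ne\mathcal Y(x_1',x_2)$ for some $x_1,x_1',x_2$.

Each property implies the next. The definitions for Sensor 2 are symmetric. The channel *has a flash* if $\mathcal Y(x_1,x_2)\not\subseteq\mathcal Y(0,0)$ for some $x_1,x_2$.

Let $\mathcal J$ be the set of active sensors, and let $E_0$ be the value of (3) when $T_1$ and $T_2$ are constant. The four choices of $\mathcal J$ give the four exponents of [1, Theorem 3]. Let $E_\infty$ be the value of (3) for

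$$T_\ell=\begin{cases}U_\ell&\text{if Sensor $\ell$ is visible},\\ K_\ell&\text{if it is verifiable but not visible, and the channel has a flash},\\ \text{constant}&\text{otherwise}.\end{cases} \tag{4}$$

We call the setup *exceptional* if the channel has no flash, some sensor is verifiable, and $K$ is not almost surely constant. In particular, it is never exceptional when $P_{U_1U_2}$ is strictly positive. Finally, put

$$\rho_\ell=\frac{\Gamma_\ell}{n}\ln\Big(1+\frac N{\Gamma_\ell}\Big).$$

**Theorem 3.** *For every DMMAC and all budgets satisfying (2):*

1. *If $\rho_1,\rho_2\to0$, then $\theta^*=E_0$.*
2. *If $\rho_1,\rho_2\to\infty$, then $\theta^*\ge E_\infty$.*
3. *If the setup is not exceptional, then $\theta^*\le E_\infty$ for every $N$.*
4. *If the setup is exceptional and $\Gamma_\ell\ln\ln\Gamma_\ell=o(n)$ for $\ell=1,2$, then $\theta^*=E_\infty=E_0$ for every $N\to\infty$.*

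*Proof:* See Section VII.

**Remark 2.** The formula for $E_\infty$ distinguishes twelve classes of channels. Four have no flash. One has a flash but no visible sensor, and then both sensors are verifiable. Six have exactly one visible sensor, the other being verifiable, merely active, or inactive. In the last class both sensors are visible.

**Remark 3.** If $N=O(n)$, part 1 applies to all sublinear budgets. If $N/n\to\infty$, part 2 applies to the sublinear budgets $\Gamma_\ell=\max\{\sqrt n,\ n/\sqrt{\ln(N/n)}\}$. Thus any superlinear number of slots suffices to reach $E_\infty$ with sublinear energy.

**Example 1.** Let $U_1=(A_1,B_1,C_1)$, $U_2=(A_2,C_2)$, and $V=(B_0,C_0)$. The variables $B_0,B_1$ consist of two bits each, and the others of one bit. Let $Q$ be uniform, and let $P$ be uniform subject to

$$A_1=A_2,\qquad B_1=B_0,\qquad C_1\oplus C_2=C_0.$$

Then $K_\ell=A_\ell$. Take binary inputs with $c_\ell(x)=x$, and let $G$ be a fair bit drawn afresh in each slot. All five channels below belong to the class $\mathcal C_{\rm sparse}$ of [1] and have $E_0=0$. None is exceptional.

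| Channel | $T_1$ | $T_2$ | $E_\infty$ |
|---|---|---|---|
| $Y=(1-x_1)(1-x_2)G$ | constant | constant | $0$ |
| $Y=x_1x_2$ | $K_1$ | $K_2$ | $\ln2$ |
| $Y=x_1(1-x_2)G$ | $U_1$ | constant | $2\ln2$ |
| $Y=x_1(1-x_2)$ | $U_1$ | $K_2$ | $3\ln2$ |
| $Y=x_1+x_2$ | $U_1$ | $U_2$ | $4\ln2=D(P\Vert Q)$ |

In each row, $\tilde P=P_{T_1T_2V}Q_{U_1U_2|T_1T_2V}$ is feasible in (3), so $E_\infty=D(P_{T_1T_2V}\|Q_{T_1T_2V})$.

The gain in the second row does not come from capacity. If the sensors encode independent messages $M_1,M_2$, then for every $N$,

$$H(Y^N)\le H(Y^N|M_1)+H(Y^N|M_2)\le(\Gamma_1+\Gamma_2)\ln2=o(n).$$

## V. Proof of Theorem 1

Call a slot *idle* if both inputs are $0$, and *busy* otherwise. The number of busy slots is at most

$$w=\Big\lceil\sum_{\ell=1}^2\frac{\Gamma_\ell}{\min_{x\ne0}c_\ell(x)}\Big\rceil,$$

which tends to infinity and is $o(n)$. Let $\gamma$ be the smallest positive entry of $W$. Write $W(y^N|\mathbf u)$ for the probability of $y^N$ when the sensors observe $\mathbf u$. The inputs for two different observations differ in at most $2w$ slots. Hence

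$$W(y^N|\mathbf u)\ge\gamma^{2w}\max_{\mathbf u'}W(y^N|\mathbf u')\quad\text{whenever $\mathbf u$ explains }y^N. \tag{5}$$

Replace $\mathcal A_\ell$ by its intersection with $\{\mathbf u_\ell:\tau_\ell(\mathbf u_\ell)=\mathbf T_\ell\}$. This preserves all assumptions. We now apply a conditional version of the blowing-up argument of [4].

Fix $\delta\in(0,1/4)$. Let $\tilde P$ attain the minimum $E$ in (3), and write $\mathbf T=(\mathbf T_1,\mathbf T_2)$. Under $H=0$, generate $\tilde{\mathbf U}$ by passing $(\mathbf T,\mathbf V)$ through the memoryless channel $\tilde P_{U_1U_2|T_1T_2V}$. Then $(\tilde{\mathbf U},\mathbf V)\sim\tilde P^n$ and $\tau_\ell(\tilde{\mathbf U}_\ell)=\mathbf T_\ell$.

We claim that w.h.p.

$$d(\tilde{\mathbf U}_\ell,\mathcal A_\ell)\le\delta n,\qquad\ell=1,2. \tag{6}$$

This is trivial for $\ell\notin\mathcal J$. For $\ell\in\mathcal J$, the law of $\tilde{\mathbf U}_\ell$ given $\mathbf T_\ell$ is the product measure $P^n_{U_\ell|T_\ell}$. Consider the event that the inequality in (b) holds for $\ell$ but the one in (6) fails. If $\tilde{\mathbf U}_\ell$ and $\mathcal A_\ell$ were independent given $\mathbf T_\ell$, the bounded-differences inequality [16] would bound its probability, for large $n$, by

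$$\exp\Big(-2n\big(\delta-\sqrt{r_n/(2n)}\big)^2\Big)\le e^{-\delta^2n}.$$

By data processing and (c), $I(\mathcal A_\ell;\tilde{\mathbf U}_\ell|\mathbf T_\ell)=o(n)$. By (1), the true probability of the event is therefore at most $(o(n)+\ln2)/(\delta^2n)$. Together with (b), this proves (6).

By the law of large numbers, w.h.p. also

$$\tilde P^n(\tilde{\mathbf U},\mathbf V)\le e^{n(E+\delta)}Q^n(\tilde{\mathbf U},\mathbf V). \tag{7}$$

Hence w.h.p. the realization $(\mathbf t,\mathbf v,y^N,\mathcal A_1,\mathcal A_2)$ satisfies (a) and gives conditional probability at least $1/2$ to (6) and (7) together. Fix such a realization, and let $\mathcal A_\ell^+$ be the $\delta n$-neighbourhood of $\mathcal A_\ell$. Summing (7) over the sequences $\tilde{\mathbf u}$ that satisfy both conditions gives

$$Q^n(\mathcal A_1^+\times\mathcal A_2^+\times\{\mathbf v\})\ge\tfrac12e^{-n(E+\delta)}P^n(\mathbf t,\mathbf v).$$

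Every pair in $\mathcal A_1^+\times\mathcal A_2^+$ differs from a pair in $\mathcal A_1\times\mathcal A_2$ in at most $2\delta n$ positions. With

$$\xi(\delta)=h_{\mathrm b}(2\delta)+2\delta\ln\frac{|\mathcal U_1||\mathcal U_2|}{\min Q},$$

it follows that

$$Q^n(\mathcal A_1\times\mathcal A_2\times\{\mathbf v\})\ge\tfrac12e^{-n(E+\delta+\xi(\delta))}P^n(\mathbf t,\mathbf v). \tag{8}$$

Every pair in $\mathcal A_1\times\mathcal A_2$ is mapped to $\mathbf t$ and explains $y^N$. Set $\zeta=\frac12\gamma^{2w}e^{-n(E+\delta+\xi(\delta))}$. By (5) and (8),

$$\mathbb P[\mathbf t,\mathbf v,y^N|H=1]\ \ge\ \zeta\,P^n(\mathbf t,\mathbf v)\max_{\mathbf u'}W(y^N|\mathbf u')\ \ge\ \zeta\,\mathbb P[\mathbf t,\mathbf v,y^N|H=0].$$

This inequality holds on a set of triples of probability $1-o(1)$ under $H=0$. Summing over those triples for which $\hat H=0$ yields $\beta_n\ge\zeta(1-\alpha_n-o(1))$. Let $n\to\infty$ and then $\delta\to0$. ∎

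## VI. Proof of Theorem 2

*Converse:* Since the noise is symmetric,

$$D(P_Z\|P_{Z+t})=\frac1{2\sigma^p}\,\mathbb E\Big[\frac{|Z+t|^p+|Z-t|^p}2-|Z|^p\Big].$$

For $p\le2$, concavity bounds the expression in brackets by $(Z^2+t^2)^{p/2}-|Z|^p\le|t|^p$. For $p>2$, Taylor's theorem bounds it by $\frac{p(p-1)}2t^2(|Z|+|t|)^{p-2}$. The divergence is thus $O(|t|^p)$ in the first case and $O(t^2+|t|^p)$ in the second, uniformly in $t$.

Let $\mathbf u$ and $\mathbf u'$ agree on the sensors in $\mathcal L$, and let $t_1,\dots,t_N$ be the differences of their noiseless outputs. By (2), $\sum_s|t_s|^p=O(\sum_{\ell\notin\mathcal L}\Gamma_\ell)=o(n)$. For $p>2$, Hölder's inequality also gives

$$\sum_st_s^2\le N^{1-2/p}\Big(\sum_s|t_s|^p\Big)^{2/p}=O\Big(n\sum_{\ell\notin\mathcal L}\nu_\ell\Big)=o(n).$$

The divergence between the two output laws is therefore at most some $\Delta_n=o(n)$ that does not depend on $\mathbf u,\mathbf u'$.

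Let $a(\mathbf u,\mathbf v)$ be the conditional probability of $\hat H=0$, and put $c=(1-\epsilon)/3$. Let $\mathcal G$ be the set of pairs $(\mathbf u_{\mathcal L},\mathbf v)$ for which some completion $\mathbf u$ of $\mathbf u_{\mathcal L}$ has $a(\mathbf u,\mathbf v)\ge c$. For large $n$ we have $P^n(\mathcal G)\ge1-\alpha_n-c\ge c$.

By (1), on $\mathcal G$ every completion has $a(\mathbf u,\mathbf v)\ge e^{-(\Delta_n+\ln2)/c}$. Thus $\beta_n\ge e^{-o(n)}Q^n(\mathcal G)$, and the strong converse of Stein's lemma gives the claim.

*Achievability:* If $\mathcal L=\emptyset$, use the local test. Otherwise $N/n\to\infty$, because $\nu_\ell=(N/n)^{1-2/p}(\Gamma_\ell/n)^{2/p}$.

Reserve $m=\lfloor N/(2n)\rfloor$ slots for each observed letter of each sensor in $\mathcal L$. Identify $\mathcal U_\ell$ with a subset of $[0,1]$. To send the letter $u$, Sensor $\ell$ repeats $u(\Gamma_\ell/N)^{1/p}$ in the reserved slots while the other sensor is silent. This satisfies (2).

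The rescaled average of these outputs has mean $u$ and variance $O(1/\nu_\ell)$. Rounding it gives an estimate $\hat U_\ell$ whose error probability vanishes. The $n$ pairs $(\hat U_{\mathcal L},V)$ are i.i.d., and their law converges to $P_{U_{\mathcal L}V}$ under $H=0$ and to $Q_{U_{\mathcal L}V}>0$ under $H=1$.

Declare $\hat H=0$ if these pairs are $\mu$-typical for $P_{U_{\mathcal L}V}$. Then $\alpha_n\to0$, and the method of types gives the stated exponent as $\mu\to0$. ∎

## VII. Proof of Theorem 3

We keep $w$ and $\gamma$ from Section V.

### A. Proof of 1)

*Achievability:* We use the scheme of [1], which works for every $N\to\infty$. Let $k\to\infty$ with $k=o(\min\{N,\Gamma_1,\Gamma_2\})$.

If Sensor 1 is active, pick $y\in\mathcal Y(x_1',x_2)\setminus\mathcal Y(x_1,x_2)$. In $k$ reserved slots Sensor 2 sends $x_2$, while Sensor 1 sends $x_1'$ if $\mathbf U_1$ is $\mu$-typical for $P_{U_1}$ and $x_1$ otherwise. An output $y$ in these slots certifies that $\mathbf U_1$ is typical, and under $H=0$ it occurs w.h.p. Do the same for Sensor 2 if it is active.

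Declare $\hat H=0$ if all certificates arrive and $\mathbf V$ is $\mu$-typical for $P_V$. The method of types gives $E_0$ as $\mu\to0$.

*Converse:* Sensor $\ell$ sends at most $w_\ell=\Theta(\Gamma_\ell)$ pulses. It therefore has at most

$$\big(e|\mathcal X_\ell|(1+N/w_\ell)\big)^{w_\ell}=e^{o(n)}$$

input sequences. Apply Theorem 1 with constant $T_1,T_2$ and with $\mathcal A_\ell=f_\ell^{-1}(X_\ell^N)$ for the active sensors. Condition (a) holds because the input of an inactive sensor does not affect the support of the output. The count gives (c), and Remark 1 gives (b).

### B. Proof of 2)

Without a flash, $E_\infty=E_0$ and the scheme above suffices. Assume there is a flash, and put $\Gamma=\min\{\Gamma_1,\Gamma_2\}$. The assumptions imply $N/\Gamma\to\infty$ and $\Gamma\ln(N/\Gamma)/n\to\infty$.

Cut the observations into $b=\lceil n/m\rceil$ blocks of length at most

$$m=\min\Big\{n,\ \Big\lfloor\frac{\ln(N/\Gamma)}{\ln(|\mathcal U_1|+|\mathcal U_2|)}\Big\rfloor\Big\}.$$

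Then $b=o(\Gamma)$, so we can choose $k\to\infty$ with $kb=o(\Gamma)$.

A *frame* contains $k$ slots for each possible value of a block, and so has at most $kN/\Gamma$ slots. We use at most two frames per block, and each sensor sends at most $k$ pulses per frame. This takes $o(N)$ slots and costs $o(\Gamma)$, which leaves room for the certificates of Section VII-A. There are three kinds of frames.

- *Sensor $\ell$ is visible.* It sends a pulse that can produce an output outside $\mathcal Y(0,0)$, in the $k$ slots indexed by its block of $\mathbf U_\ell$. The other sensor is silent. Such an output identifies the block.

- *Neither sensor is visible.* Pick $y\in\mathcal Y(x_1,x_2)\setminus\mathcal Y(0,0)$. Sensor $\ell$ sends $x_\ell$ in the slots indexed by its block of $\mathbf K_\ell$. A single pulse cannot produce $y$. An output $y$ therefore shows that the two blocks are equal and identifies them.

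- *Sensor 1 is visible, and Sensor 2 is verifiable but not visible* (or conversely). Pick $y\in\mathcal Y(x_1,x_2)\setminus\mathcal Y(x_1,0)$. After a frame of the first kind for Sensor 1, use a second frame in which Sensor $\ell$ sends $x_\ell$ in the slots indexed by its block of $\mathbf K_\ell$. If the first frame succeeded, the decision center knows which slots Sensor 1 uses in the second. An output $y$ there shows that Sensor 2 uses the same slots, which identifies the block of $\mathbf K_2$.

Under either hypothesis, each block of $(\mathbf T_1,\mathbf T_2)$ is thus either recovered correctly or erased. Under $H=0$ we have $\mathbf K_1=\mathbf K_2$, so a block is erased with probability at most $2(1-\gamma)^k$.

Declare $\hat H=0$ if the following three conditions hold:

- the certificates of all active sensors arrive;
- at most $\mu n$ letters are erased;
- the erased letters can be filled in so that the result, together with $\mathbf V$, is $\mu$-typical for $P_{T_1T_2V}$.

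Markov's inequality and the law of large numbers give $\alpha_n\to0$. Whenever $\hat H=0$, the joint type of $(\mathbf U,\mathbf V)$ meets every constraint in (3) to within $2\mu$. The method of types and compactness give the exponent $E_\infty$ as $\mu\to0$.

### C. Proof of 3)

*Decoys:* Let $\mathcal D$ be the set of input pairs that contain exactly one pulse, sent by a sensor that is not visible. Every $x\in\mathcal D$ has $\mathcal Y(x)\subseteq\mathcal Y(0,0)$. With $\eta=\gamma/(|\mathcal X_1|+|\mathcal X_2|)$, we can therefore write

$$W(\cdot|0,0)=\eta\sum_{x\in\mathcal D}W(\cdot|x)+(1-\eta|\mathcal D|)W_*$$

for some distribution $W_*$.

Independently of the sources, draw i.i.d. *decoys* $L_s=(L_{1,s},L_{2,s})$ for $s\in[N]$. A decoy equals each $x\in\mathcal D$ with probability $\eta$, and equals $(0,0)$ otherwise. In an idle slot, generate the output from $W(\cdot|L_s)$ if $L_s\in\mathcal D$, and from $W_*$ otherwise. In a busy slot, use the channel as usual. This does not change the law of $(\mathbf U,\mathbf V,Y^N)$, and it ensures that

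$$Y_s\in\mathcal Y(x_1,x_2)\quad\text{if $s$ is idle and }x_\ell\in\{0,L_{\ell,s}\}\text{ for }\ell=1,2. \tag{9}$$

If Sensor $\ell$ is not visible, $L_{\ell,s}$ takes each value in $\mathcal X_\ell$ with probability at least $\eta$. Let $\bar L_\ell^N$ be obtained from $L_\ell^N$ by overwriting the busy slots with symbols determined by $\mathbf U$. Given $\mathbf U$, its law has divergence at most $w\ln(1/\eta)$ from the law of $L_\ell^N$. Hence

$$I(\bar L_\ell^N;\mathbf U|\mathbf T_\ell)\le w\ln(1/\eta), \tag{10}$$

regardless of $N$. Hiding a sparse set inside a random superset in this way is a device also used in [14] and in proofs of the spread lemma [13].

*The sets:* Let $\mathcal Z$ be the set of slots in which both sensors send a pulse. For a visible sensor, put $\mathcal A_\ell=\{\mathbf U_\ell\}$. For an inactive sensor, put $\mathcal A_\ell=\mathcal U_\ell^n$.

For any other sensor, let $\bar L_{\ell,s}=X_{\ell,s}$ in the busy slots. Let $\mathcal A_\ell$ consist of all $\mathbf u_\ell$ whose input $x^N=f_\ell(\mathbf u_\ell)$ satisfies:

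- $x_s\in\{0,\bar L_{\ell,s}\}$ for all $s$;
- $x_s=\bar L_{\ell,s}$ for all $s\in\mathcal Z$, if the sensor is verifiable.

In all cases $\mathbf U_\ell\in\mathcal A_\ell$.

*Condition (a):* Take a pair in $\mathcal A_1\times\mathcal A_2$. We may replace the input of an inactive sensor by its true input, since this changes no support. Idle slots are then covered by (9). In a busy slot, the new inputs arise from the true ones by deleting pulses.

If the slot has one true pulse, it can be deleted only when its sender is not visible. If the slot has two, a pulse can be deleted only when its sender is not verifiable. By definition, each such deletion leaves all previously possible outputs possible. So the pair explains $Y^N$.

*Condition (c):* This is trivial for visible and inactive sensors. For an active sensor that is not verifiable, it follows from (10). For a verifiable sensor that is not visible, (10) gives

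$$I(\mathcal A_\ell;\mathbf U|\mathbf T_\ell)\le w\ln(1/\eta)+H(\mathcal Z|\mathbf T_\ell).$$

The setup is not exceptional, so either $T_\ell=K_\ell$ or $K$ is constant. In both cases the last term equals $H(\mathcal Z|\mathbf K)$. Now $\mathcal Z$ is a subset of the pulse positions of each sensor, so $H(\mathcal Z|\mathbf U_j)\le w\ln2$ for $j=1,2$. Proposition 1 gives $H(\mathcal Z|\mathbf K)=o(n)$.

Remark 1 gives (b), and Theorem 1 concludes the proof.

### D. Proof of 4)

There is no flash, so $T_1,T_2$ are constant and $E_\infty=E_0$. Achievability was shown in Section VII-A.

For the converse, we cannot keep all of $\mathcal Z$ fixed, because its entropy may be linear in $n$. We instead keep a part of the input that is cheap to describe, and replace the rest by decoys.

A random set $\mathcal S$ is *$R$-spread* if $\mathbb P[\mathcal F\subseteq\mathcal S]\le R^{-|\mathcal F|}$ for every set $\mathcal F$. Appendix B derives the following counting version of the spread lemma [11]–[13].

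**Lemma 1.** *Fix $\lambda\in(0,1)$, let $w$ be sufficiently large, and put $R=(\ln w)^3$. Let $\mathcal S\subseteq[N]$ be $R$-spread with $|\mathcal S|\le w$. Let $\mathcal R$ be independent of $\mathcal S$ and contain each slot independently with probability at least $\lambda$. Then, with probability at least $1-4/w$ over $\mathcal R$,*

$$\mathbb P[\mathcal S\subseteq\mathcal R\mid\mathcal R]\ge R^{-3w}.$$

Use the decoys of Section VII-C, noting that neither sensor is visible. Put

$$\delta=w^{-1/2},\qquad q=|\mathcal X_1||\mathcal X_2|,\qquad \pi=\delta(qR)^{-w},\qquad e^{-r_n}=\pi R^{-3w}.$$

By the assumption on the budgets, $r_n=O(w\ln\ln w)=o(n)$.

*The sets:* Let $\mathcal S(\mathbf u)$ be the set of busy slots under $\mathbf u$. A *core* of $\mathbf u$ is a sequence $z$ of input pairs obtained from the inputs of $\mathbf u$ by setting some slots to $(0,0)$. A core is *popular* if it is a core of $\mathbf U$ with probability at least $\pi$ under $H=0$. Each $\mathbf u$ has at most $2^w$ cores, so there are at most $2^w/\pi$ popular cores.

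Given $\mathbf u$ and the decoys, now define $\bar L_\ell^N$ by overwriting the slots in $\mathcal S(\mathbf u)$ with $0$. For a core $z$ of $\mathbf u$, let $\mathcal B_\ell(z,\bar L_\ell^N)$ consist of all $\mathbf u_\ell'$ whose input $x^N=f_\ell(\mathbf u'_\ell)$ satisfies:

- $x_s=z_{\ell,s}$ whenever $z_s\ne(0,0)$;
- $x_s\in\{0,\bar L_{\ell,s}\}$ in all other slots.

Every pair in $\mathcal B_1\times\mathcal B_2$ explains the output produced by $\mathbf u$. In the slots kept by $z$, it sends the true inputs. In the other busy slots it sends $(0,0)$, which can produce the true output because there is no flash. In idle slots, (9) applies.

Call $z$ *suitable* if it is popular and $P^n_{U_\ell}(\mathcal B_\ell(z,\bar L_\ell^N))\ge e^{-r_n}$ for $\ell=1,2$. We show below that w.h.p. $\mathbf U$ has a suitable core. Choose one by a fixed rule, or choose the all-zero core if there is none. Let $\mathcal A_\ell$ be the corresponding set $\mathcal B_\ell$.

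Then (a) and (b) hold. The chosen core is always popular, so (10) gives

$$I(\mathcal A_\ell;\mathbf U)\le w\ln(1/\eta)+\ln(2^w/\pi)=o(n).$$

This is (c), and Theorem 1 gives the converse.

*Existence of a suitable core:* Call $\mathbf u$ *bad* if, with probability greater than $\delta$ over the decoys, it has no suitable core. It suffices to show that $\mathbf U$ is bad with probability less than $\delta$ for large $n$. Suppose not.

We first fix the symbol used in each slot, as in color-coding [17]. A uniformly random map $\chi=(\chi_1,\chi_2):[N]\to\mathcal X_1\times\mathcal X_2$ agrees with the inputs of $\mathbf u$ on $\mathcal S(\mathbf u)$ with probability at least $q^{-w}$. So we can fix $\chi$ such that the set $\mathcal E$ of bad $\mathbf u$ that agree with $\chi$ in this sense has $P^n(\mathcal E)\ge\delta q^{-w}$.

Next we pass to a spread subfamily, as in [11]. For $\mathcal F\subseteq[N]$, let

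$$\mathcal E_{\mathcal F}=\{\mathbf u\in\mathcal E:\mathcal F\subseteq\mathcal S(\mathbf u)\},$$

and choose $\mathcal F$ to maximize $R^{|\mathcal F|}P^n(\mathcal E_{\mathcal F})$. Then $|\mathcal F|\le w$, and comparison with the empty set gives $P^n(\mathcal E_{\mathcal F})\ge\pi$.

Call $\mathcal S(\mathbf u)\setminus\mathcal F$ the *petal* of $\mathbf u$. By maximality, the petal is $R$-spread under $P^n(\cdot|\mathcal E_{\mathcal F})$. Let $z$ equal $\chi$ on $\mathcal F$ and $(0,0)$ elsewhere. It is a popular core of every member of $\mathcal E_{\mathcal F}$.

Let $\mathcal R_0$ contain each slot independently with probability $1/2$, independently of the decoys. For $\ell=1,2$, put

$$\mathcal R_\ell=\{s\notin\mathcal R_0:L_{\ell,s}=\chi_\ell(s)\}.$$

Each of these three sets contains each slot independently with probability at least $\eta/2$. Let $\mathcal H_j$ be the event that the petals contained in $\mathcal R_j$ have probability at least $R^{-3w}$ under $P^n(\cdot|\mathcal E_{\mathcal F})$. By Lemma 1, each $\mathcal H_j$ fails with probability at most $4/w$. Markov's inequality then gives

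$$\mathbb P\Big[\mathbb P[\mathcal H_1\cap\mathcal H_2\mid\mathcal R_0]<1-\delta\Big]\le\frac8{w\delta}=\frac8{\sqrt w}.$$

For large $w$, we can therefore fix $\mathcal R_0$ so that $\mathcal H_0$ holds and $\mathcal H_1\cap\mathcal H_2$ has conditional probability at least $1-\delta$. Fixing $\mathcal R_0$ does not change the law of the decoys. By $\mathcal H_0$, some $\mathbf u\in\mathcal E_{\mathcal F}$ has its petal in $\mathcal R_0$. Fix this $\mathbf u$, and form $\bar L_\ell^N$ from it.

Suppose that $\mathbf u'\in\mathcal E_{\mathcal F}$ has its petal in $\mathcal R_\ell$. This petal avoids $\mathcal F\cup\mathcal R_0\supseteq\mathcal S(\mathbf u)$. In each of its slots, Sensor $\ell$ therefore sends $\chi_\ell(s)=L_{\ell,s}=\bar L_{\ell,s}$. The sensor agrees with $z$ on $\mathcal F$ and is silent elsewhere. Hence $\mathbf u_\ell'\in\mathcal B_\ell(z,\bar L_\ell^N)$.

On $\mathcal H_1\cap\mathcal H_2$ we conclude that

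$$P^n_{U_\ell}\big(\mathcal B_\ell(z,\bar L_\ell^N)\big)\ge\pi R^{-3w}=e^{-r_n},\qquad\ell=1,2.$$

So $z$ is a suitable core of $\mathbf u$ with probability at least $1-\delta$. This contradicts the fact that $\mathbf u$ is bad. ∎

## VIII. Summary and Discussion

For two sensors and a strictly positive alternative, we found how far additional channel uses can improve the exponents of [1]. Over a DMMAC, any linear number of uses gives no improvement, and the scale at which improvements can begin is $\Gamma_\ell\ln(1+N/\Gamma_\ell)\asymp n$. Above it, the exponent is $E_\infty$, subject to the budget condition in the exceptional case. It depends on the channel only through the supports of its output distributions. For generalized Gaussian noise, additional uses can help only when $p>2$.

Two ranges remain open. First, in the exceptional case our converse for arbitrary $N$ does not cover sublinear budgets of order $n/\ln\ln n$ or larger. The loss comes from the logarithm in the spread lemma, and we do not know whether the exponent can exceed $E_0$ there. Second, we have not determined the exponent on the critical scales, where $\rho_\ell$ or $\nu_\ell$ has a finite positive limit, or for DMMACs whose two sensors lie on opposite sides of the threshold.

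## Appendix A: Proof of Proposition 1

Let $i$ be uniform on $[n]$ and independent of the sources. Write $U=(U_1,U_2)$ and $K$ for the letters at position $i$, and put

$$M=(Z,\ i,\ U_1^{i-1},\ U_2^{i-1},\ K_{i+1},\dots,K_n).$$

The chain rule and the independence of the letters give

$$nI(M;U|K)=H(Z|\mathbf K),$$

$$nI(M;U_2|U_1)\le H(Z|\mathbf U_1),\qquad nI(M;U_1|U_2)\le H(Z|\mathbf U_2).$$

The inequalities use the fact that $\mathbf K$ is a function of each of $\mathbf U_1$ and $\mathbf U_2$.

By Pinsker's inequality, for every edge $(u_1,u_2)$ of the bipartite graph, $P_{M|U=(u_1,u_2)}$ is within $o(1)$ in total variation of both $P_{M|U_1=u_1}$ and $P_{M|U_2=u_2}$. Following paths, all these laws within one component are within $o(1)$ of each other.

Hence the expected total variation distance between $P_{U|M,K}$ and $P_{U|K}$ vanishes. Since $U$ has a fixed finite alphabet, uniform continuity of entropy gives $I(M;U|K)\to0$. ∎

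## Appendix B: Proof of Lemma 1

We use the spread lemma of [11], [12] in the form of [13, Theorem 1.2]:

> There is a universal constant $C$ with the following property. Let a random set of size at most $w$, where $w\ge2$, be $R'$-spread. If each element is selected independently with probability $\lambda'\ge C(\ln w)/R'$, then with probability at least $0.9$ the selected set contains a possible value of the random set.

Draw $M=\lceil R^{2w}\rceil$ independent copies $\mathcal S_1,\dots,\mathcal S_M$ of $\mathcal S$. We first show that their empirical distribution is $(R/2)$-spread with probability at least $1-1/w$.

Condition on $\mathcal S_j$ and fix a nonempty $\mathcal F\subseteq\mathcal S_j$. The number of other copies containing $\mathcal F$ is binomial with mean at most $m_{\mathcal F}=MR^{-|\mathcal F|}$, and $m_{\mathcal F}\ge R^w$. By Chernoff's bound, this number exceeds $\frac32m_{\mathcal F}$ with probability at most $e^{-R^w/12}$.

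A union bound over $j$ and $\mathcal F$ gives failure probability at most $M2^we^{-R^w/12}\le1/w$. Otherwise, every nonempty $\mathcal F$ lies in at most $2MR^{-|\mathcal F|}$ copies, which is the required spread property.

The set $\mathcal R$ stochastically dominates a union of $\lceil\ln w\rceil$ independent random sets of density $\lambda'=\lambda/\lceil\ln w\rceil$. For large $w$ we have $\lambda'\ge2C(\ln w)/R$. If the empirical distribution is $(R/2)$-spread, the spread lemma applies to each of these sets. Thus $\mathcal R$ contains none of $\mathcal S_1,\dots,\mathcal S_M$ with probability at most

$$1/w+10^{-\ln w}\le2/w.$$

On the other hand, whenever $\mathbb P[\mathcal S\subseteq\mathcal R|\mathcal R]<1/(2M)$, the conditional probability that $\mathcal R$ contains none of the copies is at least $1/2$. This inequality therefore holds with probability at most $4/w$. Finally, $1/(2M)\ge R^{-3w}$ for large $w$. ∎
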